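# The Stokes-augmented moment-SoS hierarchy detects the arithmetic of corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schlosser, Tacchi-Bénard and Lazarev study a version of the Stokes constraints for volume computation in which the test vector field is the gradient of one polynomial. We ask what this restriction costs on planar sets with corners. The answer depends on the arithmetic of the angles. To each corner we attach an order $k\in\{3,4,\dots,\infty\}$, which can be finite only if the angle is a rational multiple of $\pi$. If the least order $k$ is finite, the error at level $\ell$ is $\Theta(\ell^{-2k})$. Otherwise it decays faster than every power of $\ell$. Every finite order occurs for a circular cap. For Diophantine angles the error is at most $\exp(-c\ell/\log\ell)$, and for almost every convex polygon it is $\exp(-\Theta(\ell/\log\ell))$. With unrestricted vector fields, convergence on caps and polygons is exponential.

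**Keywords.** Moment-SoS hierarchy; volume computation; Stokes constraints; convergence rates; corner singularities; small divisors.

## 1 Introduction

**Context.** The moment-SoS hierarchy of [11] bounds the volume of a semialgebraic set $\mathbf X$ by integrating a polynomial $w$ that majorizes its indicator function. Stokes constraints [15, 22] accelerate the method. They replace $w\ge1$ on $\mathbf X$ by $w\ge1+\operatorname{div}\mathbf u$, where the polynomial field $\mathbf u$ nowhere points into $\mathbf X$.

The first convergence rates for volume computation were obtained in [13]. Schlosser, Tacchi-Bénard and Lazarev [20] obtained polynomial rates from the effective Positivstellensatz of [3]. For the Stokes constraints they use a more economical formulation, with $\mathbf u=\nabla u$ for a scalar polynomial $u$. For smooth boundaries in $\mathbb R^n$ they prove the rate $O(\ell^{-1/((2.5+s)nL)})$ for every $s>0$, where $L\ge1$ is a Łojasiewicz exponent.

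Since then, Henrion and Lasserre [10] have proved an exponential rate for sublevel sets of positive quasi-homogeneous polynomials, using multiples of the Euler field. Effective Positivstellensätze have also improved [5, 9, 23], and optimal bounds are now known for certifying polynomials of fixed degree. To our knowledge, no lower bound is known for the gradient formulation, and its rate on sets with corners has not been studied.

**Contribution.** We ask whether the restriction to gradients affects the rate, and show that it does. We work in the plane, with boundary curves that meet transversally. Write $\varepsilon_\ell$ for the error at level $\ell$, and $k(\mathbf X)$ for the least order of a corner (Definition 2.1).

1. If $k(\mathbf X)<\infty$, then $\varepsilon_\ell=\Theta(\ell^{-2k(\mathbf X)})$. Otherwise convergence is superpolynomial (**Theorem 4.1**).
2. If the corners have Diophantine angles or straight sides, then $\varepsilon_\ell\le\exp(-c\ell/\log\ell)$ (**Theorem 5.2** and **Proposition 5.3**).
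3. For almost every convex polygon, the logarithm cannot be removed (**Theorem 5.5**).

For example, take the cap $\{|x|\le1,\ x_2\ge t\}$ with $t\in(-1,1)$ rational, scaled to fit in the bounding box. The error is $\Theta(\ell^{-6})$ if $t=\pm\frac12$, and at most $\exp(-c\ell/\log\ell)$ for every other $t$. For a triangle with rational vertices that is not right isosceles, the error is $\exp(-\Theta(\ell/\log\ell))$. General vector fields give an exponential rate in all these examples (**Proposition 6.1**).

The upper bounds follow the scheme of [20]: find a minimizer, approximate it, push it inward, and certify it. Sharp rates require a version of each step that resolves the scale $\ell^{-2}$ at a corner. The role of rational angles in corner expansions is classical [12, 17], as is the link between curvilinear angles and small divisors [18]. What is new is that these phenomena determine the rate of a semidefinite hierarchy.

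**Outline.** Section 2 defines the hierarchy and the order of a corner. Section 3 sets up the method. Sections 4 and 5 treat the polynomial and the nearly exponential regimes. Section 6 compares with general vector fields and discusses limitations. Two technical proofs are in the appendices.

## 2 Preliminaries: the hierarchy on sets with corners

### 2.1 Basic notations

We identify $x\in\mathbb R^2$ with $z=x_1+ix_2$. Lebesgue measure is $\lambda$, and $\|\cdot\|_{\mathbf Y}$ is the supremum norm on $\mathbf Y$. For a tuple $\mathbf g$ of polynomials, $\mathbf S(\mathbf g)$ is the set where all $g_i\ge0$. The cone $\mathcal Q_\ell(\mathbf g)$ consists of the sums $\sigma_0+\sum\sigma_ig_i$ with sums of squares (SoS) $\sigma_i$ and all terms of degree at most $2\ell$. We put $\mathcal Q=\bigcup_\ell\mathcal Q_\ell$. The bounding box is $\mathbf K=[-1,1]^2=\mathbf S(\mathbf f)$, with $f_i=1-x_i^2$.

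Constants $c,C>0$ may change from line to line and never depend on a degree. Rates are asserted for large $\ell$. We write $T_N$ for the Chebyshev polynomials. We fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

Let $\mathbf Y$ be a fixed compact interval ($n=1$) or a compact planar set with Lipschitz boundary ($n=2$). For a polynomial $q$ of degree at most $d$, the inequalities of Markov, Nikolskii and Bernstein read

$$\|\nabla q\|_{\mathbf Y}\le Cd^2\|q\|_{\mathbf Y},\qquad \|q\|_{\mathbf Y}\le Cd^{2n/p}\|q\|_{L^p(\mathbf Y)}\quad(p=1,2),\tag{1}$$

$$|q(x)|\le e^{Cd\sqrt{\operatorname{dist}(x,\mathbf Y)}}\,\|q\|_{\mathbf Y}\qquad(x\in\mathbb C^n).\tag{2}$$

If $\operatorname{Re}t$ lies in an interval $I$, at distance at least $D$ from its endpoints, then

$$|q(t)|\le e^{2d|\operatorname{Im}t|/\sqrt{D|I|}}\,\|q\|_I.\tag{3}$$

See [6] for one variable. The planar versions follow because $\mathbf Y$ is a union of congruent parallelograms.

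We also use Jackson's theorem [1]: a smooth function on $\mathbb R^2$ can be approximated in $C^2(\mathbf K)$ by polynomials of degree $d$ with error $O(d^{-M})$, for every $M$.

### 2.2 Stokes constraints with gradient fields

The following assumption is in force throughout.

**Assumption 1.** The set $\mathbf X=\mathbf S(\mathbf h)$ is nonempty and lies in the open unit disc, and $1-|x|^2\in\mathcal Q(\mathbf h)$. At each point of $\mathbf X$, the gradients of the vanishing $h_i$ are linearly independent.

The inclusion and the membership can be arranged by scaling and adding a redundant constraint. We do this tacitly in examples.

Let $\Omega$ be the interior of $\mathbf X$, and let $\Gamma_i=\mathbf S(\mathbf h,-h_i)$. The boundary consists of analytic arcs meeting at finitely many *corners*, with interior angles in $(0,\pi)$. On $\Gamma_i$ the outer normal is $\mathbf n=-\nabla h_i/|\nabla h_i|$. The hierarchy is

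$$\begin{aligned}\mathrm{Vol}_\ell=\inf_{w,u\in\mathbb R[x]}\ &\int_{\mathbf K}w\,d\lambda\\ \text{s.t. }\ &w\in\mathcal Q_\ell(\mathbf f),\\ &s:=w-\Delta u-1\in\mathcal Q_\ell(\mathbf h),\\ &b_i:=-\nabla u\cdot\nabla h_i\in\mathcal Q_\ell(\mathbf h,-h_i)\quad\text{for all }i.\end{aligned}\tag{4}$$

For one constraint, this is the hierarchy of [20, Section 5.2]. For several constraints, the boundary inequality is imposed on each $\Gamma_i$.

By the divergence theorem, the *gap* of a feasible pair is a sum of three nonnegative terms:

$$\int_{\mathbf K}w-\lambda(\mathbf X)=\int_{\mathbf K\setminus\mathbf X}w+\int_{\mathbf X}s+\int_{\partial\mathbf X}\partial_{\mathbf n}u.\tag{5}$$

We study the nonincreasing sequence $\varepsilon_\ell=\mathrm{Vol}_\ell-\lambda(\mathbf X)$.

### 2.3 The order of a corner

When working at a corner $p$ of angle $\alpha$, we use Euclidean coordinates in which $p=0$ and the two arcs are tangent to the rays $\arg z=0$ and $\arg z=\alpha$. Then $r=|z|$ is an analytic parameter on each arc. For $z\in\partial\mathbf X$ near $p$, put

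$$A(z)=\frac12\int_0^z(x_1\,dx_2-x_2\,dx_1),$$

integrating along the boundary. This is the signed area between the arc and its chord, so $A=O(r^3)$.

Let $\partial_\tau$ be the derivative along the positively oriented boundary. If $\phi$ is holomorphic and $u=\operatorname{Re}\phi-|z|^2/4$, the Cauchy–Riemann equations give

$$\Delta u=-1,\qquad\partial_{\mathbf n}u=\partial_\tau(\operatorname{Im}\phi-A).\tag{6}$$

**Definition 2.1 (Order of a corner).** The *order* $k(p)$ is the supremum of the integers $j$ for which some $\phi\in\mathbb C[z]$ satisfies $\operatorname{Im}\phi=A+O(r^j)$ on $\partial\mathbf X$. The corner is *resonant* if $k(p)<\infty$. It is *solvable* if $\operatorname{Im}\phi=A$ on $\partial\mathbf X$ near $p$ for some $\phi$ holomorphic in a full neighborhood of $p$. We put $k(\mathbf X)=\min_pk(p)$, with $\min\emptyset=\infty$.

Always $k(p)\ge3$. A corner with straight sides is solvable, since $A=0$ there. Adding $cz^j$ to $\phi$ changes the coefficients of $r^j$ on the two arcs by $\operatorname{Im}c$ and $\operatorname{Im}(ce^{ij\alpha})$. These two numbers can be prescribed freely unless $\sin j\alpha=0$. Hence

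$$k(p)<\infty\quad\Longrightarrow\quad k(p)\,\alpha\in\pi\mathbb Z.\tag{7}$$

**Remark 2.2 (Straightened corners).** Suppose that a holomorphic coordinate $Z$ at $p$ maps the arcs to the rays $\arg Z=0,\alpha$. On these rays write $A=\sum a_j|Z|^j$ and $A=\sum a_j'|Z|^j$. For $\phi=\sum c_jZ^j$, the equation $\operatorname{Im}\phi=A$ becomes

$$\operatorname{Im}c_j=a_j,\qquad\operatorname{Im}(c_je^{ij\alpha})=a_j'.\tag{8}$$

So $k(p)$ is the first $j$ for which (8) has no solution. The series $\phi$ exists and converges, and the corner is solvable, if

$$|\sin j\alpha|\ge C^{-j}\qquad\text{for all }j\ge1.\tag{9}$$

## 3 Method for computing the rates

Let $r(x)$ be the distance to the nearest corner, with $r=1$ if there is none. For $d\ge1$ put

$$\delta=d^{-2},\qquad\omega=\omega_d=1+\frac{\delta}{(\delta+r)^2}.$$

This weight is large near the corners, but

$$\int_{\mathbf X}\omega^2\le C,\qquad\int_{\partial\mathbf X}\omega\le C.\tag{10}$$

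### 3.1 A weighted Positivstellensatz and weighted approximation

**Theorem 3.1 (Certificates of linear degree).** *Let $\mathbf g$ be $\mathbf h$ or $(\mathbf h,-h_i)$, let $j\in\{1,2\}$, and let $\Lambda\ge1$. There is $C$ such that, for all $d$, every polynomial $F$ with*

$$\deg F\le\Lambda d,\qquad\|F\|_{\mathbf K}\le e^{\Lambda d},\qquad\omega^j\le F\le\Lambda\omega^j\ \text{ on }\mathbf S(\mathbf g)$$

*belongs to $\mathcal Q_{Cd}(\mathbf g)$.*

*Proof.* See Appendix A. ∎

**Lemma 3.2 (Approximation at a corner).** *Fix $k\ge0$ and a small $r_0>0$. Let $F=F_d\in C^\infty(\mathbf X)$ be supported within distance $r_0$ of a corner. Suppose that, uniformly in $d$,*

$$|\partial^\beta F|\le C_\beta(1+r/\delta)^{k+1}(\delta+r)^{-|\beta|}\qquad\text{for all }\beta.$$

*Then for every $B\ge1$ there is a polynomial $P$ of degree at most $CBd$ such that*

$$|\partial^\beta(F-P)|\le CB^{-1}\omega^{|\beta|}\quad\text{on }\mathbf X,\qquad|\beta|\le2,$$

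*where $C$ does not depend on $B$.*

*Proof.* See Appendix B. ∎

### 3.2 An inward-pointing direction

**Lemma 3.3 (Weighted inward direction).** *For each $d$ there are a constant $w^\circ\in[0,C]$ and a polynomial $u^\circ$ of degree at most $Cd$, with $\|\nabla u^\circ\|_{\mathbf X}\le Cd^2$, such that*

$$2\omega^2\le w^\circ-\Delta u^\circ\le C\omega^2\ \text{ on }\mathbf X,\qquad2\omega\le-\nabla u^\circ\cdot\nabla h_i\le C\omega\ \text{ on }\Gamma_i.$$

*Proof.* We first find a fixed polynomial $u_1$ with $\partial_{\mathbf n}u_1>0$ on every $\Gamma_i$. Put $\tilde h_i=h_i/(h_i^2+|\nabla h_i|^2)^{1/2}$. On $\Gamma_i$, the normal derivative of $t\sum_je^{-\tilde h_j/t}$ is

$$1+\sum_{j\ne i}e^{-\tilde h_j/t}\,\nabla\tilde h_i\cdot\nabla\tilde h_j.$$

Near $\Gamma_i\cap\Gamma_j$ we have $|\nabla\tilde h_i\cdot\nabla\tilde h_j|\le1-c$. Elsewhere the $j$-th term tends uniformly to zero as $t\downarrow0$. The normal derivative is therefore positive for small $t$, and approximation in $C^1$ gives $u_1$.

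At a corner with inner unit bisector $e$, let $G=-\log(1+|z/\delta+e|^2)$. Then

$$-\Delta G=\frac{4\delta^2}{(\delta^2+|z+\delta e|^2)^2},\qquad\partial_{\mathbf n}G=-\frac{2(z+\delta e)\cdot\mathbf n}{\delta^2+|z+\delta e|^2}.$$

Near the corner, $-e\cdot\mathbf n\ge c$ and $|z\cdot\mathbf n|\le Cr^2$. Thus the sum $u_2$ of the functions $\chi(|z|/r_0)G$ over all corners satisfies

$$c\omega^2-C\le-\Delta u_2\le C\omega^2,\qquad c\omega-C\le\partial_{\mathbf n}u_2\le C\omega,\qquad|\nabla u_2|\le C\omega.$$

Lemma 3.2, with $k=0$ and a large fixed $B$, replaces $u_2$ by a polynomial with the same bounds, up to constants. Add a large multiple of $u_1$, choose $w^\circ$ large, and rescale. ∎

**Proposition 3.4 (From approximate solutions to rates).** *Fix $\Lambda\ge1$, and let $\theta\ge e^{-\Lambda d}$. Let $w$ be an SoS and $u$ a polynomial, both of degree at most $\Lambda d$. Suppose that $\|\nabla u\|_{\mathbf X}\le e^{\Lambda d}$ and*

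$$|w-\Delta u-1|\le\theta\omega^2\ \text{ on }\mathbf X,\qquad|\nabla u\cdot\nabla h_i|\le\theta\omega\ \text{ on each }\Gamma_i.$$

*Then $\varepsilon_{Cd}\le\int_{\mathbf K\setminus\mathbf X}w+C\theta$.*

*Proof.* Consider the pair $(w+\theta w^\circ,u+\theta u^\circ)$. By Lemma 3.3 and (2), its polynomials $s/\theta$ and $b_i/\theta$ satisfy the hypotheses of Theorem 3.1. The pair is therefore feasible at level $Cd$. Now use (5) and (10). ∎

### 3.3 From local to global solutions

A *local solution* at a corner $p$ is a $C^1$ function $u_p$ on a neighborhood of $p$ in $\mathbf X$, smooth away from $p$, with $\Delta u_p=-1$ and $\partial_{\mathbf n}u_p=0$.

A *uniformizer* at $p$ is a conformal map $\zeta$ from a neighborhood of $p$ in $\mathbf X$ onto an upper half-disc. It sends $p$ to $0$ and the two arcs to the real diameter. It extends conformally across the open arcs, and $|\zeta|\asymp r^{\pi/\alpha}$ [19, Theorem 3.9].

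The Dirichlet integral is conformally invariant. By even reflection, an $H^1$ solution of $\Delta v=0$, $\partial_{\mathbf n}v=0$ near $p$ therefore has a convergent expansion

$$v=\operatorname{Re}\sum_{j\ge0}c_j\zeta^j,\qquad c_j\in\mathbb R.\tag{11}$$

**Lemma 3.5 (Gluing through logarithmic poles).** *Suppose that a local solution $u_p$ is given at each corner. After adding constants to the $u_p$, there exist:*

- *uniformizers $\xi_p$ mapping small disjoint neighborhoods $\mathbf N_p\subset\mathbf X$ onto $\{|\xi|\le e^4,\ \operatorname{Im}\xi\ge0\}$;*
- *a number $m>0$, and $w_0=\varphi_0^2$ with $\varphi_0\in C_c^\infty(\Omega)$;*
- *a function $u_0$, smooth on $\mathbf X$ away from the corners,*

*such that $\Delta u_0=w_0-1$, $\partial_{\mathbf n}u_0=0$, and $u_0=u_p+m\log|\xi_p|$ on $\mathbf N_p$.*

*Proof.* Choose uniformizers $\zeta_p$ and a small $t_0$, and put

$$\tilde u=\sum_p\chi(|\zeta_p|/t_0)\,(u_p+m\log|\zeta_p|).$$

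Then $\partial_{\mathbf n}\tilde u=0$, and $1+\Delta\tilde u$ is smooth and vanishes near the corners. For $m=0$, its integral over each component of $\Omega$ is the area of that component. Fix $m>0$ so small that these integrals remain positive, and choose $w_0=\varphi_0^2$ with the same integrals.

The Neumann problem $\Delta v=w_0-1-\Delta\tilde u$, $\partial_{\mathbf n}v=0$ then has an $H^1$ solution, which is smooth away from the corners. Put $u_0=\tilde u+v$.

By (11), $v=\operatorname{Re}H(\zeta_p)$ near $p$, where $H$ has real coefficients. Hence $u_0=u_p+m\log|\xi_p|$ with $\xi_p=\zeta_pe^{H(\zeta_p)/m}$, which is again a uniformizer near $p$. Multiplying $\xi_p$ by a large constant gives the stated normalization. ∎

We can now remove the poles. Let $V$ be a function on $\mathbb C$ that is invariant under conjugation, smooth near the real axis, constant for $|\xi|\le e^{-3}$, and equal to $\log|\xi|$ for $|\xi|\ge e^3$. Define $u_V=u_p+mV\circ\xi_p$ on each $\mathbf N_p$, and $u_V=u_0$ elsewhere. Then

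$$\partial_{\mathbf n}u_V=0,\qquad1+\Delta u_V=w_0+m\sum_p\Delta(V\circ\xi_p).\tag{12}$$

The right-hand side is nonnegative when $V$ is subharmonic.

### 3.4 A priori bounds

**Lemma 3.6.** *Suppose that $\mathbf X$ has a corner. Let $(w,u)$ be feasible at level $\ell$, with gap at most $\epsilon\le1$. Then $\deg u\le2\ell+C$, and*

$$\|w\|_{\mathbf K}+\|\nabla u\|_{\mathbf X}\le C\ell^4,\qquad\|w\|_{\mathbf K\setminus\Omega}+\|s\|_{\mathbf X}\le C\ell^4\epsilon.$$

*Proof.* If $h_1,h_2$ vanish at a corner, their Jacobian determinant is a nonzero polynomial. Cramer's rule, applied to $b_1$ and $b_2$, bounds $\deg u$.

The bounds for $w$ and $s$ follow from (5) and (1). By (5), both $\Delta u$ and $\partial_{\mathbf n}u$ have bounded $L^1$ norms. Green's formula on each component then gives $\int_{\mathbf X}|\nabla u|^2\le C\|\nabla u\|_{\mathbf X}$. By (1), $\|\nabla u\|_{\mathbf X}^2\le C\ell^4\|\nabla u\|_{\mathbf X}$. ∎

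## 4 Application: resonant corners

**Theorem 4.1 (Exact polynomial rate).** *If $k(\mathbf X)<\infty$, then*

$$c\,\ell^{-2k(\mathbf X)}\le\varepsilon_\ell\le C\,\ell^{-2k(\mathbf X)}.$$

*If $k(\mathbf X)=\infty$, then $\varepsilon_\ell=O(\ell^{-M})$ for every $M$.*

In particular, the error is always $O(\ell^{-6})$. By (7), convergence is superpolynomial whenever no angle is a rational multiple of $\pi$.

### 4.1 The lower bound

Let $p=0$ be a corner of finite order $k$. Parametrize its arcs, which lie in $\Gamma_1$ and $\Gamma_2$, by regular analytic maps $\gamma_1,\gamma_2$ with $\gamma_i(0)=0$. Let $\mathcal J(u)$ be the vector consisting of:

- the derivatives at $0$ of $1+\Delta u$, up to order $k-2$;
- the derivatives at $0$ of $b_1\circ\gamma_1$ and $b_2\circ\gamma_2$, up to order $k-1$.

This vector is an affine function of the Taylor polynomial of $u$ of degree $k$.

We claim that $\mathcal J$ never vanishes. Otherwise that Taylor polynomial would have Laplacian $-1$, so it would equal $\operatorname{Re}\phi-|z|^2/4$ with $\phi\in\mathbb C[z]$ and $\operatorname{Im}\phi(0)=0$. Its normal derivative would be $O(r^k)$. By (6), $\operatorname{Im}\phi=A+O(r^{k+1})$, contrary to the definition of $k$.

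The range of $\mathcal J$ is thus an affine subspace that misses the origin. Hence $|\mathcal J(u)|\ge c$ for all $u$.

Now let $(w,u)$ be feasible at level $\ell$, with gap $\epsilon\le1$. We have $1+\Delta u=w-s$, and $p$ lies in both $\mathbf X$ and $\mathbf K\setminus\Omega$. Lemma 3.6 and (1) give

$$|\partial^\beta(1+\Delta u)(0)|\le C\ell^{2|\beta|+4}\epsilon.$$

By Lemma 3.6 and (2), $b_i\circ\gamma_i$ is holomorphic and bounded by $e^{C\ell}$ on a fixed disc $|t|\le4t_0$. A Taylor polynomial of degree $O(\ell)$ approximates it within $e^{-\ell}$ on $|t|\le2t_0$. By (5), this polynomial has $L^1$ norm at most $C(\epsilon+e^{-\ell})$ on $[0,t_0]$. So (1) gives

$$|(b_i\circ\gamma_i)^{(j)}(0)|\le C\ell^{2j+2}(\epsilon+e^{-\ell}),\qquad j\le k-1.$$

Therefore $c\le|\mathcal J(u)|\le C\ell^{2k}(\epsilon+e^{-\ell})$. This proves the lower bound. ∎

### 4.2 The upper bound

Fix an integer $k$ with $3\le k\le k(\mathbf X)$. It suffices to prove $\varepsilon_\ell=O(\ell^{-2k})$.

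**Lemma 4.2 (A minimizer with controlled singularities).** *There are a finite sum $w^\star=\sum\varphi_j^2$, with $\varphi_j\in C_c^\infty(\Omega)$, and a function $u^\star$, smooth on $\mathbf X$ away from the corners, such that $\Delta u^\star=w^\star-1$ and $\partial_{\mathbf n}u^\star=0$. Near each corner,*

$$u^\star=P+a\operatorname{Re}(z^k\log z)+U,\qquad|\partial^\beta U|\le C_\beta r^{k-|\beta|}\ \text{ for all }\beta,\tag{13}$$

*where $P$ is a polynomial and $a\in\mathbb R$.*

*Proof.* We use the following consequence of the boundary Schauder estimates [8, Chapter 6], applied on rescaled dyadic annuli about a corner.

(S) Let $\psi=O(r^k)$ be harmonic, with boundary values $g$ satisfying $|g^{(j)}|\le C_jr^{k-j}$ for all $j$. Then $\psi$ and its conjugate vanishing at the corner satisfy the bounds on $U$ in (13).

*Step 1: local solutions.* If $k<k(p)$, choose a polynomial $\phi_0$ with $\operatorname{Im}\phi_0=A+O(r^{k+1})$, and put $a=0$.

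If $k=k(p)$, choose $\phi_0$ with error $O(r^{k+1})$ on the first arc and $O(r^k)$ on the second. By (7), $\operatorname{Im}(z^k\log z)$ equals $0$ on the first arc and $\pm\alpha r^k$ on the second, up to $O(r^{k+1}|\log r|)$. Choose $a$ to cancel the remaining coefficient of $r^k$.

In both cases, the function $g=A-\operatorname{Im}(\phi_0+az^k\log z)$ has the form $r^{k+1}(g_1(r)+g_2(r)\log r)$ on each arc, with $g_1,g_2$ analytic.

Choose a non-integer $\gamma$ strictly between $k\alpha/\pi$ and $(k+1)\alpha/\pi$, and put $J=\lceil\gamma\rceil$. In a uniformizer $\zeta$, we have $g(t)=O(|t|^\gamma)$ on the real diameter. Define

$$\psi(\zeta)=\frac1\pi\operatorname{Im}\int_{-t_0}^{t_0}\Big(\frac1{t-\zeta}-\sum_{j=0}^{J-1}\frac{\zeta^j}{t^{j+1}}\Big)g(t)\,dt.$$

This is the Poisson integral of $g$ minus a harmonic polynomial that vanishes on $\mathbb R$.

The range $|t|\le2|\zeta|$ contributes $O(|\zeta|^\gamma)$, term by term, because $J-1<\gamma$. On the remaining range the bracket is at most $2|\zeta|^J|t|^{-J-1}$, and the contribution is $O(|\zeta|^\gamma)$ because $J>\gamma$. Thus $\psi=O(r^k)$.

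Write $\psi=\operatorname{Im}\phi_1$ with $\phi_1$ holomorphic. By (6) and (S),

$$u_p=\operatorname{Re}(\phi_0+az^k\log z+\phi_1)-|z|^2/4$$

is a local solution of the form (13).

*Step 2: a global solution.* Apply Lemma 3.5. In (12), take for $V$ a smooth convex function of $\log|\xi|$. Then $u_V$ has the form (13), and $w_1=1+\Delta u_V$ is smooth, nonnegative, and zero near the corners. It remains to move its support off the boundary.

*Step 3: moving the support.* Let $O=\{x\in\Omega:w_1(x)>0\}$. Suppose that $\varphi\in L^2(O)$ has zero integral on each component of $\Omega$. The Neumann solution of $\Delta v=\varphi$ then has an expansion (11) at each corner $p$. By the energy estimate, its coefficients $c_{p,j}$ with $j\ge1$ are bounded linear functionals of $\varphi$. Extend them to $L^2(O)$.

Let $\Phi(\varphi)$ list the integrals of $\varphi$ over the components of $\Omega$ and the numbers $c_{p,j}(\varphi)$ for $1\le j\le k$. Let $E$ be the finite-dimensional range of $\Phi$. Let $\mathcal C\subset E$ be the image of the convex cone of finite sums of squares of functions in $C_c^\infty(O)$.

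A nonzero linear form on $E$ that is nonnegative on $\mathcal C$ pulls back to a nonzero, nonnegative element of $L^2(O)$. It is therefore positive at $\Phi(w_1)$. By separation, $\Phi(w_1)\in\mathcal C$.

Choose a sum of squares $w^\star$ with $\Phi(w^\star)=\Phi(w_1)$, and let $v$ be the Neumann solution for $w^\star-w_1$. At each corner, the series (11) of $v$ is constant up to $O(|\zeta|^{k+1})=O(r^k)$. Its imaginary part vanishes on the arcs. By (S), $u^\star=u_V+v$ has the form (13). ∎

*Proof of the upper bound in Theorem 4.1.* At each corner put

$$U_\delta=a\operatorname{Re}\big(z^k\log(z/\delta)\big)+U,\qquad\text{so that}\qquad|\partial^\beta U_\delta|\le C_\beta r^{k-|\beta|}\big(1+|\log(r/\delta)|\big).$$

We split $u^\star$ into terms of three kinds.

- The function $u^\star-\sum_p\chi(|z-p|/r_0)U_\delta$ equals $v_1+v_2\log\delta$, for fixed $v_1,v_2$ that extend smoothly to $\mathbb R^2$. Jackson's theorem approximates it within $O(\delta^k)$ in $C^2$, in degree $d$.
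- At each corner, $\delta^{-k}(\chi(r/r_0)-\chi(r/\delta))U_\delta$ satisfies the hypothesis of Lemma 3.2. We approximate it with $B=1$.
- The remaining term $\chi(r/\delta)U_\delta$ is supported in $r\le\delta$. Since $k\ge3$, its derivatives of order $|\beta|\le2$ are at most $C\delta^{k-|\beta|}\le C\delta^k\omega^{|\beta|}$ there. We discard it.

We obtain a polynomial $u$ of degree $O(d)$ with $|\partial^\beta(u-u^\star)|\le C\delta^k\omega^{|\beta|}$ for $|\beta|\le2$. Applying Jackson's theorem to each $\varphi_j$ gives an SoS $w$ of degree at most $2d$ with $\|w-w^\star\|_{\mathbf K}\le C\delta^k$. Proposition 3.4 with $\theta=C\delta^k$ now yields $\varepsilon_{Cd}\le Cd^{-2k}$. ∎

### 4.3 Example: circular caps

For $\alpha\in(0,\pi)$ and $0<R<1$, the cap $\mathbf X_\alpha=\{|x|\le R,\ x_2\ge R\cos\alpha\}$ has two corners of angle $\alpha$, which are mirror images of each other.

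**Corollary 4.3 (Every order occurs).** *If $\alpha/\pi$ is rational, with reduced denominator $q\ge3$, then $\varepsilon_\ell=\Theta(\ell^{-2q})$ for $\mathbf X_\alpha$.*

*Proof.* Place the chord on $[0,L]$. The coordinate $Z=z/(L-z)$ straightens the corner at $0$, and $A=0$ on the chord.

The arc from $0$ to the point $Z=\rho e^{i\alpha}$ has central angle $2\varphi$, where $\varphi=\arg(1+\rho e^{i\alpha})$. At that point $A=-R^2(\varphi-\frac12\sin2\varphi)$. Expanding $\log(1+\rho e^{i\alpha})$ and $e^{2i\varphi}=1+2i\rho\sin\alpha/(1+\rho e^{-i\alpha})$ gives, in the notation of Remark 2.2,

$$a_j=0,\qquad a_j'=(-1)^jR^2\Big(\frac{\sin j\alpha}{j}-\sin\alpha\,\cos\big((j-1)\alpha\big)\Big).\tag{14}$$

System (8) is solvable for $j<q$. For $j=q$ it requires $a_q'=0$, whereas $a_q'=\pm R^2\sin\alpha\cos\alpha\ne0$. Thus $k(\mathbf X_\alpha)=q$. ∎

## 5 Application: solvable corners

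### 5.1 A nearly exponential rate

At a solvable corner, the local solution is analytic. The local solutions at different corners, however, need not be analytic continuations of each other. To join them with exponential accuracy, we let the mass of $w$ approach the boundary. The next lemma shows that distance $1/\log\ell$ is close enough.

**Lemma 5.1 (Positive quadrature avoiding the real axis).** *For large $N$, put $\eta=1/(8\log N)$. There is a conjugation-invariant probability measure $\mu$ on*

$$S=\{e^{x+iy}:|x|\le1,\ \operatorname{dist}(y,\pi\mathbb Z)\ge\eta\}$$

*such that $\int\xi^j\,d\mu=0$ for $0<|j|\le N$.*

*Proof.* By symmetrization, it suffices to annihilate the functions $\operatorname{Re}\xi^j$. Suppose that this is impossible. Separation gives a Laurent polynomial $P$, with real coefficients and exponents $0<|j|\le N$, such that $\operatorname{Re}P>0$ on $S$.

Put $U(\tau)=\operatorname{Re}P(e^\tau)$ and $Q(\tau)=e^\tau P'(e^\tau)$, where $\tau=x+iy$. Then $|Q|=|\nabla U|$, and $U$ is even and $2\pi$-periodic in $y$. Normalize $U(i\pi/2)=1$. Harnack's inequality, along chains of $O(\log(1/\eta))$ discs, gives

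$$U+|Q|\le H:=\eta^{-C}\qquad\text{for }|x|\le\tfrac34,\ \operatorname{dist}(y,\pi\mathbb Z)\ge2\eta.$$

Also $|Q|\le C$ on a fixed disc about $i\pi/2$. Applying (2) to $\xi^{N+1}P'(\xi)$ shows that $|Q|\le e^{CN}$ for $|x|\le1$.

We now use a maximum principle on thin rectangles. Let $v$ be subharmonic on $\{|x|\le b,\ |y|\le2\eta\}$, with $v\le0$ on the long sides and $v\le M$ on the short sides, where $M\ge0$. Then

$$v\le2M\cos\frac{\pi y}{6\eta}\cdot\frac{\cosh(\pi x/(6\eta))}{\cosh(\pi b/(6\eta))}\le4Me^{-\pi(b-|x|)/(6\eta)}.\tag{15}$$

The same holds for rectangles centered on $y=\pi$.

First apply (15) to $\log(|Q|/H)$, with $b=\frac34$ and $M=CN$. Since $e^{-\pi/(24\eta)}\le1/N$, we get $|Q|\le CH$ for $|x|\le\frac12$. Hence $|U|\le CH$ there.

Next apply (15) to $-U$, with $b=\frac12$. This gives $U(iy)\ge-CHe^{-\pi/(12\eta)}=-o(1)$ for all $y$. But Harnack's inequality gives $U(iy)\ge c$ for $|y-\pi/2|\le\frac12$. For large $N$, this contradicts $\int_0^{2\pi}U(iy)\,dy=0$. ∎

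**Theorem 5.2 (Rate for solvable corners).** *If all corners are solvable, then $\varepsilon_\ell\le\exp(-c\ell/\log\ell)$.*

*Proof.* *Step 1: an almost subharmonic function.* By (6), there are local solutions $u_p$ that are analytic in full neighborhoods of the corners. Apply Lemma 3.5 to them, and take $\mu$ from Lemma 5.1.

Expand the logarithm in the potential $\int\log|\xi-\xi'|\,d\mu(\xi')$. Up to $O(e^{-N})$ in $C^1$, this potential is constant for $|\xi|\le e^{-2}$ and equals $\log|\xi|$ for $|\xi|\ge e^2$. Patching with fixed radial cutoffs gives a function $V$ that is admissible in (12) and satisfies $\Delta V=2\pi\mu+O(e^{-N})$.

Near an open boundary arc, $u_0$ locally has the form $\operatorname{Re}\phi-|z|^2/4$. By (6), $\operatorname{Im}\phi$ has analytic boundary values, so $u_0$ extends across the arc by Schwarz reflection. The maps $\xi_p$ extend in the same way. Near a corner, $u_V-u_p$ is constant.

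Consequently, $v=u_V+|z|^2/4$ extends to a neighborhood $\mathbf W\subset\mathbf K$ of $\mathbf X$ that does not depend on $N$. We have $\|v\|_{L^1(\mathbf W)}\le C$, and we set $v=0$ outside $\mathbf W$.

The extended $\xi_p$ are bi-Lipschitz near $\{e^{-1}\le|\xi_p|\le e\}$. Hence, for $\eta=c/\log N$ with $c$ small,

$$\Delta v=\nu+E,\qquad|E|\le Ce^{-N},\qquad\text{within distance }2\eta\text{ of }\mathbf X.\tag{16}$$

Here $\nu\ge0$ is a measure of bounded mass, supported in $\mathbf X$ at distance more than $2\eta$ from $\partial\mathbf X$.

*Step 2: convolution.* We use a radial needle polynomial, as in [14]:

$$\kappa(z)=\frac1{Z_N}\,T_N\Big(1+\frac{\eta^2-4|z|^2}{32}\Big)^2.$$

Write $\kappa=\kappa_0+\kappa_1$ with $\kappa_0=\chi(|z|/\eta)\kappa$, and choose $Z_N$ so that $\int\kappa_0=1$.

For $|z|\le\eta/4$, the argument of $T_N$ is at least $1+c\eta^2$. So $Z_N\ge c\eta^2e^{cN\eta}$. For $\eta/2\le|z|\le3$, the argument lies in $[-1,1]$. Therefore, for large $N$,

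$$\|\kappa_1\|_{C^2(|z|\le3)}\le\theta:=e^{-cN\eta}.\tag{17}$$

Define

$$w=\nu*\kappa,\qquad u=v*\kappa-|z|^2/4.$$

Both are polynomials of degree at most $4N$, and $\|\nabla u\|_{\mathbf X}\le e^{CN}$. The polynomial $w$ is an integral of squares of bounded degree, so it is an SoS.

By (16) and (17), $w=O(\theta)$ on $\mathbf K\setminus\mathbf X$. On $\mathbf X$,

$$1+\Delta u=(\nu+E)*\kappa_0+v*\Delta\kappa_1=w+O(\theta).$$

Finally, let $x\in\partial\mathbf X$. On the disc of radius $2\eta$ about $x$, the function $v$ is harmonic up to the logarithmic potential of $E$, whose gradient is $O(e^{-N})$. Convolution with the radial kernel $\kappa_0$ reproduces harmonic functions. Thus $\nabla u(x)=\nabla u_V(x)+O(\theta)$, and $\partial_{\mathbf n}u=O(\theta)$.

Proposition 3.4 gives $\varepsilon_{CN}\le Ce^{-cN/\log N}$. ∎

**Proposition 5.3 (Diophantine corners are solvable).** *A corner is solvable if $|\sin j\alpha|\ge cj^{-C}$ for all $j\ge1$.*

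*Proof.* The reduction to a linearization problem is classical [18]. Let $\sigma_1,\sigma_2$ be the Schwarz reflections in the two arcs. The holomorphic germ $\sigma=\sigma_2\circ\sigma_1$ has multiplier $e^{2i\alpha}$. By Siegel's theorem [21], there is a unique holomorphic $Z=z+O(z^2)$ with $Z\circ\sigma=e^{2i\alpha}Z$.

Since $\sigma_1\circ\sigma=\sigma^{-1}\circ\sigma_1$, the function $\overline{Z\circ\sigma_1}$ has the same properties, so it equals $Z$. In this coordinate the reflections are $Z\mapsto\bar Z$ and $Z\mapsto e^{2i\alpha}\bar Z$. The arcs are therefore rays, and Remark 2.2 applies. ∎

**Corollary 5.4 (Rational data).** *We have $\varepsilon_\ell\le\exp(-c\ell/\log\ell)$ in each of the following cases.*

1. *The $h_i$ have rational coefficients, and no angle is a rational multiple of $\pi$.*
2. *$\mathbf X=\mathbf X_\alpha$, where $\cos\alpha$ is rational and different from $\pm\frac12$.*

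*Proof.* In the first case, $e^{2i\alpha}$ is algebraic and is not a root of unity. Baker's theorem [2, Theorem 3.1] gives $|e^{2ij\alpha}-1|\ge cj^{-C}$, so Proposition 5.3 applies.

In the second case, suppose first that $\alpha=\pi/2$. By (14), $a_j'=0$ for even $j$, so (8) has a convergent solution.

Otherwise $2\cos\alpha$ is not an algebraic integer, so $\alpha/\pi$ is irrational. Then $\sin j\alpha/\sin\alpha$ is a nonzero value, at the rational point $\cos\alpha$, of an integer polynomial of degree $j-1$. This gives (9). ∎

### 5.2 The logarithm is necessary

Condition (9) holds for almost every angle.

**Theorem 5.5 (Exact rate for polygons).** *Let $\mathbf X$ be a convex polygon with at least one angle satisfying (9). Then*

$$\exp(-C\ell/\log\ell)\le\varepsilon_\ell\le\exp(-c\ell/\log\ell).$$

The idea of the lower bound is as follows. Near such a vertex $p$, a very small gap forces $\nabla u\approx-(x-p)/2$. This approximation propagates along a side. But $\nabla u$ must nearly vanish at the next vertex.

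*Proof.* The upper bound is Theorem 5.2. For the lower bound, put $\eta=M/\log\ell$, with $M$ to be chosen. Suppose that a feasible pair at level $\ell$ has gap at most $\epsilon=e^{-\eta\ell}$. The constants below do not depend on $M$. We call a quantity *negligible* if it is at most $e^{-c\eta\ell}$ for large $\ell$. Multiplication by powers of $\ell$ preserves this property.

On each side, $\partial_{\mathbf n}u$ is a nonnegative univariate polynomial. By (5), (1) and Lemma 3.6, it is at most $C\ell^2\epsilon$ there.

*Step 1: $w$ is negligible within distance $c\eta$ of $\partial\mathbf X$ in $\mathbb C^2$.* Place a side on $[0,L]\times\{0\}$, with $\mathbf X$ above it. On a fixed rectangle $[-a,L+a]\times[-a,a]$ we have $|w|\le C\ell^4$. On its lower half, $|w|\le C\ell^4\epsilon$.

Let $x_1\in\mathbb C$ be within $b\eta$ of $[0,L]$. By (3), $|w(x_1,x_2)|\le C\ell^4e^{Cb\eta\ell}$ on the complex disc $|x_2|\le b\eta$. On the radius $[-b\eta,0]$, this bound improves by the factor $\epsilon$. The two-constants theorem for the slit disc gives

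$$|w(x_1,x_2)|\le C\ell^4e^{Cb\eta\ell}\epsilon^{c_0}\qquad\text{for }|x_2|\le b\eta/2,$$

with an absolute constant $c_0>0$. This is negligible if $b$ is small.

*Step 2: the vertices.* Place any vertex, of angle $\alpha$, at the origin, and put $v=u+|z|^2/4$. Then $\Delta v=w-s$, and $\partial_{\mathbf n}v=\partial_{\mathbf n}u$ on both adjacent sides. By Step 1 and (2), these three polynomials are negligible at complex points of norm at most $c\eta^2$.

Write $v=v(0)+\operatorname{Re}\phi+\tilde v$, where $\phi=\sum_{j\ge1}c_jz^j$ and $\tilde v$ collects the monomials in $z,\bar z$ that are divisible by $z\bar z$. The coefficients of $\tilde v$ are bounded by the corresponding coefficients of $\Delta v$. By Cauchy's inequalities, $\nabla\tilde v$ is negligible on a smaller complex ball of radius $c\eta^2$.

The two normal derivatives of $\operatorname{Re}\phi$ are therefore negligible on a complex disc of radius $\rho=c\eta^2$. Cauchy's inequalities give, with $\epsilon'$ negligible,

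$$|\operatorname{Im}c_j|+|\operatorname{Im}(c_je^{ij\alpha})|\le\epsilon'\rho^{-j},\qquad\text{hence}\qquad|c_j\sin j\alpha|\le2\epsilon'\rho^{-j}.\tag{18}$$

We draw three conclusions.

(a) The vector $\nabla u(0)$ is negligible. This is the case $j=1$.

(b) If (9) holds, then $\nabla v$ is negligible on a complex ball of radius $c\eta^2$.

(c) At every vertex, $|\nabla u|\le C\ell^4$ on a complex ball of radius $c\eta^2$.

To see (c), note that by (18) both $\phi'(z)-\overline{\phi'(\bar z)}$ and $e^{2i\alpha}\phi'(e^{2i\alpha}z)-\phi'(z)$ are negligible for $|z|\le\rho/2$. By Lemma 3.6, $|\phi'|\le C\ell^4$ on the sector $0\le\arg z\le\alpha$ of that disc. One reflection and a bounded number of rotations extend this bound to the whole disc.

*Step 3: a bound along a side.* Now place a vertex satisfying (9) at the origin, with a side on $[0,L]$ and $\mathbf X$ above it. Put $g(t)=\partial_1v(t,0)$. By (b), $g$ is negligible for $|t|\le c\eta^2$. By (a) at the other endpoint, $g(L)=L/2+o(1)$.

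We claim that, for a small fixed $b$,

$$|g(t)|\le C\ell^4\qquad\text{whenever }t=L\sin^2(\vartheta/2),\quad|\operatorname{Im}\vartheta|\le b\eta.\tag{19}$$

Within $c\eta^2$ of the endpoints, this follows from (c). Otherwise write $t=t_1+it_2$ and $D=\min(t_1,L-t_1)$. Since $g$ has real coefficients, we may assume $t_2\ge0$. For small $b$, the formula $t=\frac L2(1-\cos\vartheta)$ gives

$$D\ge c\eta^2,\qquad t_2\le Cb\eta\sqrt D\le CbD.$$

For $0\le y\le t_2$, the horizontal section of $\mathbf X$ at height $y$ therefore has length at least $L/2$. It contains $t_1$ at distance at least $D/2$ from its endpoints. By (3),

$$|s(t-iy,y)|+|\partial_2v(t,0)|\le C\ell^4\epsilon\,e^{Cb\eta\ell}\le1.$$

By Step 1, also $|w(t-iy,y)|\le1$.

The polynomial $G=\partial_1v-i\partial_2v$ satisfies $\frac d{dy}G(t-iy,y)=-i\Delta v(t-iy,y)$. Hence

$$g(t)=G(t_1,t_2)+i\,\partial_2v(t,0)+i\int_0^{t_2}(w-s)(t-iy,y)\,dy.$$

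The point $(t_1,t_2)$ lies in $\mathbf X$, so Lemma 3.6 proves (19).

*Step 4: propagation.* The entire function $\tilde g(\vartheta)=g(L\sin^2(\vartheta/2))/(C\ell^4)$ is bounded by $1$ on the strip in (19). For $b$ small, it is negligible on $|\vartheta|\le b\eta/4$.

Apply the three-circles theorem with radii $b\eta/4$, $b\eta/2$ and $b\eta$. Each application moves the center of the small disc by $b\eta/4$ along the real axis, and replaces the bound by its square root. After at most $C_1/\eta$ steps we reach $\pi$, so

$$|\tilde g(\pi)|\le\exp\big(-c\eta\ell\,2^{-C_1/\eta}\big).$$

For $M=2C_1$, the right-hand side is at most $\exp(-c\eta\sqrt\ell)$. But $|\tilde g(\pi)|\ge c\ell^{-4}$, a contradiction for large $\ell$. ∎

**Remark 5.6 (Rational vertices).** Theorem 5.5 applies to every convex polygon with rational vertices that has an angle $\alpha\notin\{\pi/4,\pi/2,3\pi/4\}$. Indeed, $\alpha=\arg\nu$ for some $\nu\in\mathbb Z[i]$. The only roots of unity in $\mathbb Q(i)$ are $\pm1$ and $\pm i$, so $e^{2i\alpha}=\nu/\bar\nu$ is not one. Thus $\operatorname{Im}\nu^j$ is a nonzero integer, and $|\sin j\alpha|\ge|\nu|^{-j}$.

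## 6 Limitations and improved rates

**Improved rates with general vector fields.** Both lower bounds are caused by the restriction to gradients, as the following benchmark shows.

**Proposition 6.1 (Unrestricted Stokes constraints).** *Suppose that $\mathbf X$ is homeomorphic to a closed disc. In (4), replace $\nabla u$ by an arbitrary polynomial field $\mathbf u$, and $\Delta u$ by $\operatorname{div}\mathbf u$, as in [22]. Then the error is at most $e^{-c\ell}$.*

*Proof.* Fix a disc of radius $\eta$ about a point $a$, contained in $\Omega$. Take the needle $\kappa$ with this fixed $\eta$, and put $w=\lambda(\mathbf X)\kappa(\cdot-a)$. The polynomial field

$$\mathbf u_1(x)=(x-a)\int_0^1t\,w(a+t(x-a))\,dt$$

has divergence $w$. By (17), $w=O(e^{-cN})$ on $\mathbf K\setminus\mathbf X$. On $\partial\mathbf X$,

$$\mathbf u_1=\mathbf e+O(e^{-cN}),\qquad\text{where }\ \mathbf e=\lambda(\mathbf X)\frac{x-a}{2\pi|x-a|^2}.$$

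The field $\mathbf e-x/2$ has zero total flux. Its normal component is therefore $\partial_\tau\Theta$, for a continuous function $\Theta$ on $\partial\mathbf X$ that is analytic on each closed arc.

Near each boundary point, $\Theta$ extends to an analytic function of two variables. At a corner, in the coordinates $(h_1,h_2)$, one extension is $\Theta(h_1,0)+\Theta(0,h_2)-\Theta(0,0)$.

Glue the Taylor polynomials of degree $N$ of these extensions with the partition (20) of Appendix A, taken with parameter $CN$. Use the zero polynomial on discs that miss the boundary. This gives a polynomial $P$ of degree $O(N)$ with $\partial_\tau P=\partial_\tau\Theta+O(e^{-cN})$.

The field $\mathbf u=\mathbf u_1-x/2-(\partial_2P,-\partial_1P)$ satisfies $\operatorname{div}\mathbf u=w-1$ and $\mathbf u\cdot\mathbf n=O(e^{-cN})$. The proof of Proposition 3.4 applies unchanged to $\mathbf u+\theta\nabla u^\circ$. ∎

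**Remark 6.2 (Scope of the lower bounds).** The lower bounds use only the degrees and the pointwise signs of $w$, $s$ and $b_i$. No stronger Positivstellensatz can improve these rates.

They also hold in every dimension, for the prisms $\mathbf X\times[-a,a]^{n-2}\subset[-1,1]^n$. Average a feasible pair over $[-a,a]^{n-2}$. The fluxes through the additional faces are nonnegative, so the resulting planar pair has the required signs. Its gap is at most a constant times the original gap.

**Limitations.** The upper bounds are proved only in the plane and under transversality, and their constants are not explicit. For corners of infinite order that are not solvable, we prove only superpolynomial convergence. The bound of Theorem 5.2 is shown to be sharp only for the polygons of Theorem 5.5. It is not always sharp: without corners, $\eta$ can be kept fixed in its proof, and the rate is exponential.

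## 7 Conclusion

On planar sets with corners, replacing the Stokes vector field by a gradient changes the convergence rate. A resonant corner of least order $k$ makes the error $\Theta(\ell^{-2k})$. Even without resonance, the mismatch between the local solutions at different vertices costs a factor $\log\ell$ in the exponent for almost every convex polygon. General vector fields avoid both losses in these examples, which is a reason to keep them when the set has corners.

In dimension three, the dihedral angle along a curved edge typically varies, and so passes through rational multiples of $\pi$. Determining the resulting rate is a natural next problem.

## Appendix A. Proof of the weighted Positivstellensatz

The next lemma combines the polynomial kernel method [7, 16] with the enlargement of the box used in [4]. The degree estimate for the product in its last step also follows from [5, Theorem 2.10]; we give a direct proof. The later passage from analytic to polynomial squares by Taylor truncation is also used in [23].

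Fix a real Schwartz function $\varrho$ on $\mathbb R^2$, even in each variable, whose Fourier transform has compact support and equals $1$ on $[-1,1]^2$. Put $\varrho_B=B^2\varrho(B\,\cdot)$.

**Lemma A.1 (Weighted certificates on the square).** *Let $W>0$ on $\mathbb R^2$ satisfy $W(\vartheta)\le\Lambda(1+d|\vartheta-\vartheta'|)^8W(\vartheta')$ for all $\vartheta,\vartheta'$. If $\deg P\le d$ and*

$$W(\vartheta)\le P(\cos\vartheta_1,\cos\vartheta_2)\le\Lambda W(\vartheta),$$

*then $P\in\mathcal Q_{Cd}(\mathbf f)$, where $C$ depends only on $\Lambda$.*

*Proof.* For a polynomial $q$ of degree at most $d$, put $\hat q(\vartheta)=q(\cos\vartheta_1,\cos\vartheta_2)$ and $\|q\|_W=\sup|\hat q|/W$.

*Step 1: dilation.* Since $\hat q=\hat q*\varrho_d$, we have $|\partial^\beta\hat q|\le Cd^{|\beta|}\|q\|_WW$ for $|\beta|\le2$.

Now $\partial_iq=-\partial_i\hat q/\sin\vartheta_i$, and $\partial_i\hat q$ vanishes when $\vartheta_i\in\pi\mathbb Z$. Use the first derivative bound when $|\sin\vartheta_i|\ge1/d$, and the mean value theorem otherwise. This gives $\|\partial_iq\|_W\le Cd^2\|q\|_W$.

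By Taylor's formula, $\tilde P=P((1+\epsilon)\,\cdot)$ satisfies

$$\|\tilde P-P\|_W\le\Lambda(e^{Cd^2\epsilon}-1)\le\tfrac14\qquad\text{for }\epsilon=c/d^2.$$

*Step 2: a positive kernel.* Let $J(t)$ be the multiple of $(\sin(Dt/2)/\sin(t/2))^{12}$ with integral $1$ over a period. Then $\int_{-\pi}^\pi J(t)(1+D|t|)^9\,dt\le C$.

Convolution of $\hat q$ with $J\otimes J$ defines an operator $\mathcal K$ on polynomials of degree at most $d$. By the first derivative bound, $\|\mathcal K-I\|\le Cd/D$ for $D\ge d$. If $D$ is a large multiple of $d$, then $G=\mathcal K^{-1}\tilde P$ exists and $\|G-\tilde P\|_W\le\frac14$. In particular, $G\ge0$ on the square. We have

$$\tilde P(\cos\vartheta_1,\cos\vartheta_2)=\int_{[-\pi,\pi]^2}\hat G(\vartheta')\prod_{i=1}^2\frac{J(\vartheta_i-\vartheta_i')+J(\vartheta_i+\vartheta_i')}2\,d\vartheta'.$$

Each factor is a polynomial in $\cos\vartheta_i$ that is nonnegative on $[-1,1]$. Apply the Markov–Lukács theorem to the factors, and replace the integral by an exact equispaced quadrature. Undoing the dilation gives

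$$P=\sigma_0+\sigma_1(f_1+\epsilon')+\sigma_2(f_2+\epsilon')+\sigma_3(f_1+\epsilon')(f_2+\epsilon'),$$

where $\epsilon'=(1+\epsilon)^2-1$ and the $\sigma_i$ are SoS of degree $O(d)$.

*Step 3: the product.* Choose $n=O(d)$ with $\tau=1/(4n^2)\le\epsilon'/2$. The polynomial $y+\tau T_n(1-2y)^2$ is nonnegative on $\mathbb R$, because $T_n(1-2y)\ge1+2n^2|y|$ for $y<0$. So it is an SoS.

Hence $f_i+\tau=S_i+\tau R_i$, where $S_i$ is an SoS and $R_i=1-T_n(1-2f_i)^2$. The univariate polynomial $R_i$ takes values in $[0,1]$ on $[-1,1]$. By the Markov–Lukács theorem, $R_i$ and $1-R_i^2$ lie in $\mathcal Q_{Cd}(f_i)$. Therefore

$$(f_1+\tau)(f_2+\tau)+\tau^2=S_1S_2+\tau(S_1R_2+S_2R_1)+\frac{\tau^2}2\big[(R_1+R_2)^2+(1-R_1^2)+(1-R_2^2)\big]$$

lies in $\mathcal Q_{Cd}(\mathbf f)$. The product $(f_1+\epsilon')(f_2+\epsilon')$ exceeds this polynomial by a nonnegative combination of $1$, $f_1$ and $f_2$. ∎

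**Lemma A.2 (SoS cutoffs).** *Let $\mathbf D'\Subset\mathbf D$ be concentric discs of radius at most $1$, centered at $a\in\mathbf K$. For $N\ge1$ there are SoS polynomials $\psi,\psi'$ of degree $O(N)$ such that*

$$\|\psi+\psi'-1\|_{C^2(\mathbf K)},\quad\|\psi'\|_{C^2(\mathbf K\cap\mathbf D')},\quad\|\psi\|_{C^2(\mathbf K\setminus\mathbf D)}\ \le\ e^{-N}.$$

*Proof.* Take a step function on $[-16,16]$ that jumps from $1$ to $0$ strictly between the squared radii. Let $q$ be its Bernstein polynomial of degree $n$. Then $0\le q\le1$ on that interval. By Hoeffding's inequality and (1), $q$ is exponentially close in $C^2$ to the step function, outside the interval between the squared radii.

For $|y|\ge16$, Chebyshev's growth bound gives $|q(y)|,|1-q(y)|\le(|y|/8)^n\le(y/12)^{4n}$. Hence $q+(y/12)^{4n}$ and $1-q+(y/12)^{4n}$ are nonnegative on $\mathbb R$, and so are SoS. Substitute $y=|x-a|^2$, which lies in $[0,8]$ on $\mathbf K$, and take $n=CN$. ∎

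Suppose that finitely many such discs $\mathbf D_\nu'$ cover $\mathbf K$. The SoS polynomials $\Psi_\nu=\psi_\nu\prod_{\mu<\nu}\psi_\mu'$ have degree $O(N)$ and satisfy, in $C^2$,

$$\sum_\nu\Psi_\nu=1+O(e^{-N/2})\ \text{ on }\mathbf K,\qquad\Psi_\nu=O(e^{-N/2})\ \text{ on }\mathbf K\setminus\mathbf D_\nu.\tag{20}$$

*Proof of Theorem 3.1.* We repeatedly use Taylor truncation. A function that is holomorphic and bounded by $e^{Cd}$ on a fixed polydisc is approximated, on the polydisc of half the size, by a Taylor polynomial of degree $O(d)$. The error can be made at most $e^{-C'd}$, for any prescribed $C'$.

*Step 1: local certificates.* We show that each $a\in\mathbf K$ is the center of a disc $\mathbf D_a$, independent of $F$ and $d$, such that

$$|F-\tfrac14-F_a|\le\tfrac1{16}\ \text{ on }\mathbf D_a\qquad\text{for some }F_a\in\mathcal Q_{Cd}(\mathbf g).\tag{21}$$

Suppose first that some $g_i(a)<0$. Write $F-\frac14=\frac14(F+\frac34)^2-\frac14(F-\frac54)^2$. Replace the factor $-1$ by $g_iq^2$, where $q$ is a Taylor polynomial of $(-g_i)^{-1/2}$ at $a$. This gives (21).

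Now let $a\in\mathbf S(\mathbf g)$. Complete the $h_i$ that vanish at $a$, by affine functions, to local coordinates $y_1,y_2$ centered at $a$. Put $t_i=1-My_i$ if $y_i$ is a constraint, and $t_i=My_i$ otherwise. For a large fixed $M$, the inverse chart $x(t)$ is holomorphic on $\{|t_i|\le4\}$. It maps $[-1,1]^2$ into $\mathbf X$, and the image contains no corner except possibly $a$.

Let $P(t)$, of degree $O(d)$, approximate $F(x(t))-\frac14$ within $\frac1{32}$ on $\{|t_i|\le2\}$. There are two cases.

- *The case $\mathbf g=\mathbf h$.* Here $\frac12\omega^j\le P\le\Lambda\omega^j$ on the square. Put $t_i=\cos\vartheta_i$. If $a$ is a corner, then $r\asymp\operatorname{dist}(\vartheta,2\pi\mathbb Z^2)^2$. Otherwise $\omega\asymp1$. In both situations $\frac12\omega^j$ is an admissible weight for Lemma A.1. Thus $P=\sigma_0+\sum\sigma_i(1-t_i^2)$, with SoS multipliers of degree $O(d)$.
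- *The case $\mathbf g=(\mathbf h,-h_i)$.* We may take $y_2=h_i$. Then $P(t)-P(t_1,1)$ is a multiple of $h_i$, so it lies in $\mathcal Q_{Cd}(\mathbf g)$. The polynomial $P(t_1,1)$ is positive on $[-1,1]$, so it equals $\sigma_0+\sigma_1(1-t_1^2)$, again with SoS multipliers of degree $O(d)$.

In both cases the multipliers are at most $Cd^4$ on $[-\frac12,\frac12]^2$. By (2), they are at most $e^{Cd}$ on $\{|t_i|\le2\}$.

As a polynomial in $x$, each $1-t_i^2$ is either positive at $a$, or a constraint times a polynomial that is positive at $a$. Replace each positive factor by the square of a Taylor polynomial of its square root. This proves (21).

*Step 2: gluing.* Choose finitely many of the discs $\mathbf D_a$ whose concentric halves cover $\mathbf K$. By (2), the corresponding polynomials $F_\nu$ are at most $e^{Cd}$ on $\mathbf K$. Take the partition (20), with $N$ a large multiple of $d$. Then

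$$R=F-\sum_\nu\Psi_\nu F_\nu$$

has degree $O(d)$ and takes values in $[\frac18,\frac38]$ on $\mathbf K$. Lemma A.1, with constant weight, gives $R\in\mathcal Q_{Cd}(\mathbf f)$. Since $f_1,f_2\in\mathcal Q(\mathbf h)$, we conclude that $F\in\mathcal Q_{Cd}(\mathbf g)$. ∎

## Appendix B. Approximation at a corner

*Proof of Lemma 3.2.* In the coordinates $y=(h_1,h_2)$, the set $\mathbf X$ is a quadrant within distance $4r_0$ of the corner, and $r\asymp y_1+y_2$. Substitute $y_i=\delta t_i^2$ in $F$, and extend by zero. We obtain a smooth function $g(t)$ on $\mathbb R^2$, even in each variable and supported in $|t|\le Cd$. With $\langle t\rangle=(1+|t|^2)^{1/2}$, the hypothesis becomes

$$|\partial^\gamma g|\le C_\gamma\langle t\rangle^{2k+2-|\gamma|}.$$

All moments of $\varrho$ of positive order vanish. Taylor's formula of order $2k+18$ therefore shows that $E=g-g*\varrho_B$ satisfies

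$$|\partial^\gamma E|\le CB^{-8}\langle t\rangle^{-16},\qquad|\gamma|\le4.$$

The function $g*\varrho_B$ is entire, even in each variable, and bounded by $CB^2d^Ce^{CB|t|}$. Thus $g*\varrho_B(t)=G(\delta t_1^2,\delta t_2^2)$, where $G$ is entire and at most $e^{CBd}$ on any fixed ball.

We return to the variables $y$ through $\partial_{y_i}=(2\delta t_i)^{-1}\partial_{t_i}$. For $|t_i|\ge1$ we use this formula directly. For $|t_i|\le1$ we use the identity $\varphi'(t)/t=\int_0^1\varphi''(\tau t)\,d\tau$, valid for even $\varphi$. It follows that the entire function $\tilde G=G(h_1,h_2)$ satisfies

$$|\partial^\beta(F-\tilde G)|\le CB^{-8}\delta^{-|\beta|}(1+r/\delta)^{-8},\qquad|\beta|\le2,\tag{22}$$

at the points of $\mathbf X$ within distance $3r_0$ of the corner.

Let $P_1$ be a Taylor polynomial of $\tilde G$, of degree $O(Bd)$, with error at most $e^{-Bd}$ in $C^2(\mathbf K)$. Take $\psi$ from Lemma A.2, with radii $2r_0$ and $3r_0$, and with $N$ a large multiple of $Bd$. Put $P=\psi P_1$. We check the estimate in three regions.

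- Within distance $2r_0$ of the corner, $P-\tilde G$ is exponentially small in $Bd$. The right-hand side of (22) is at most $CB^{-1}\omega^{|\beta|}$.
- Between the two radii, $F=0$, and (22) bounds $\tilde G$ in $C^2$ by $CB^{-8}\delta^6$. By (1), $\|\psi\|_{C^2(\mathbf K)}\le CB^4\delta^{-2}$. So $P=O(B^{-1})$ in $C^2$ there.
- Beyond distance $3r_0$, we have $F=0$, and $P$ is exponentially small in $Bd$ in the $C^2$ norm. ∎
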